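\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ds}{\displaystyle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\allowdisplaybreaks

\begin{document}

\begin{center}{\Large\bf
A Sample-Path Proof of the Queue Length Formula

\smallskip

for the Gated-Service M/GI/1 Queue with Single Vacations

}

\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent
\textbf{Abstract}

\noindent
Takine determined the stationary queue length distribution of the
gated-service M/GI/1 queue with single vacations, assuming a traffic
intensity less than one and a finite mean vacation length. We give a
short proof under the same assumptions. Among the customers who have
ended an idle period, at most one can have descendants in the system.
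This gives a sample-path identity whose expectation is the transient
generating function at the ends of vacations. A single passage to the
limit then yields both positive recurrence and the stationary formula.
The distribution in continuous time follows by summing a finite
geometric series.

\bigskip

\section{Introduction}

The system studied here has one server and Poisson arrivals of rate
$\lambda>0$. Successive service times are independent copies of a
random variable $H$, successive vacation lengths are independent copies
of a random variable $V$, and these two sequences and the arrival
process are mutually independent. We exclude the trivial case in which
$H$ and $V$ both vanish almost surely. Put $\rho=\lambda\E[H]$,
$h^*(s)=\E[e^{-sH}]$, and $v^*(s)=\E[e^{-sV}]$. The server works in
\textit{rounds}, each consisting of the following steps.
\begin{itemize}
\item[(i)]
If nobody is present, the server stays idle until a customer arrives.
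We call this customer a \textit{starter}.

\item[(ii)]
The customers now present are served one at a time. Later arrivals
wait for the next round.

\item[(iii)]
The server takes one vacation.
\end{itemize}
Round 1 begins at time 0 with $Q_0$ customers, where $Q_0$ has an
arbitrary distribution on $\{0,1,\ldots\}$ and is independent of the
arrivals, services, and vacations.

For $\rho<1$ and $\E[V]<\infty$, Takine \cite[Theorems 4 and 5]{Takine26}
showed that this queue is stable and found the probability generating
function (PGF) of its stationary queue length, both at the end of a
vacation and at an arbitrary time. His proof combines a drift
criterion, an induction for the transient PGF, the final value theorem
of the $Z$-transform, and the stochastic decomposition of Fuhrmann and
Cooper \cite{Fuhrmann85}. The closest earlier model known to us is
Borst's globally gated polling system with a dormant server
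\cite{Borst95}, whose cycle time and waiting time distributions are
known explicitly. With one queue, and with the switch-over time read as
a vacation, it has the same embedded Markov chain.

Treating arrivals during a service as children of the customer served
goes back at least to Kendall \cite{Kendall51}. The device is applied
to vacation and polling models in \cite{Fuhrmann85,Resing93}, and to
the busy cycle of the present model in \cite[Section 3]{Takine26}.
Foster \cite{Foster71} and Pakes \cite{Pakes71} studied branching
processes that receive immigrants only when empty, and \cite{Foster71}
contains the counterpart of our Theorem \ref{theorem:transient} for
those processes. Our passage to continuous time is an instance of the
classical regenerative method for vacation queues; see, e.g.,
\cite{Takagi91}.

The three theorems below are Theorems 1, 4, and 5 of \cite{Takine26}.
Our contribution is the sample-path identity (\ref{eq:path}), together
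with the observation that positive recurrence can be read off from its
expectation. Section \ref{section:proof} contains the complete proof,
which quotes only the textbook limit theorems for Markov chains and
regenerative processes. Section \ref{section:remarks} compares it with
other derivations.

\section{Queue length distribution}\label{section:proof}

The numbers of arrivals during a service and during a vacation have
the PGFs
\[
a_H^*(z)=h^*(\lambda-\lambda z),
\qquad
a_V^*(z)=v^*(\lambda-\lambda z).
\]
Starting from $\psi_0^H(z)=z$, we set
\[
\psi_n^H(z)=a_H^*\big(\psi_{n-1}^H(z)\big),
\qquad
\psi_n^V(z)=a_V^*\big(\psi_{n-1}^H(z)\big),
\quad n=1,2,\ldots.
\]
Thus $\psi_n^H(z)$ is the PGF of the size of the $n$th generation of a
Galton-Watson tree with offspring PGF $a_H^*(z)$, and $\psi_n^V(z)$ is
the corresponding PGF when the root alone has offspring PGF $a_V^*(z)$.

Write $Q_n$ for the queue length at the end of round $n$, and put
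$q_n^*(z)=\E[z^{Q_n}]$, with $0^0=1$. The customers counted by $Q_n$
are exactly those who arrive during the services and the vacation of
round $n$. Hence $\{Q_n\}$ is a Markov chain with
\begin{equation}
\E[z^{Q_n}\mid Q_{n-1}=i]=a_H^*(z)^{\max(i,1)}\,a_V^*(z).
\label{eq:transition}
\end{equation}
This is a mixed Poisson distribution not concentrated at zero, so all
transition probabilities are positive.

\begin{theorem}\label{theorem:transient}
For $n=1,2,\ldots$ and $|z|\leq 1$,
\begin{equation}
q_n^*(z)
=
q_0^*\big(\psi_n^H(z)\big)\prod_{k=1}^n\psi_k^V(z)
-
\sum_{j=1}^n q_{n-j}^*(0)\big(1-\psi_j^H(z)\big)\prod_{k=1}^j\psi_k^V(z).
\label{eq:transient}
\end{equation}
\end{theorem}

\begin{proof}
Regard the arrivals during a service as children of the customer
served, and the arrivals during a vacation as children of that
vacation. Each round advances every family by one generation. We may
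therefore construct $\{Q_n\}$ from independent Galton-Watson trees
drawn in advance: one for each initial customer, one for each
vacation, and one for a possible starter in each round. A starter's
tree is used only if its round begins with an empty system.

Fix $n$. For $j=1,\ldots,n$, let $X_j$ and $Y_j$ be the sizes of the
$j$th generations of the starter's tree and the vacation's tree of
round $n-j+1$, respectively, and let $I_j=\one_{\{Q_{n-j}=0\}}$. Let
$W$ be the total size of the $n$th generations of the initial
customers' trees. Then
\[
Q_n=M+\sum_{j=1}^n I_jX_j,
\qquad\mbox{where } M=W+Y_1+\cdots+Y_n.
\]
If $I_j=1$, every family in use before round $n-j+1$ has died out, so
that $M=Y_1+\cdots+Y_j$ and $I_kX_k=0$ for all $k>j$. In particular,
\textit{at most one of the terms $I_jX_j$ is nonzero}. Consequently,
\begin{equation}
z^{Q_n}=z^M-\sum_{j=1}^n I_j\big(1-z^{X_j}\big)z^{Y_1+\cdots+Y_j},
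\label{eq:path}
\end{equation}
because the $j$th summand equals $z^M-z^{M+I_jX_j}$.

The variables $W$, $X_j$, and $Y_k$ have the PGFs
$q_0^*(\psi_n^H(z))$, $\psi_j^H(z)$, and $\psi_k^V(z)$, and they come
from distinct trees. Moreover, $I_j$ is determined by $Q_0$, the
initial trees, and the trees of rounds $1,\ldots,n-j$, so it is
independent of $(X_j,Y_1,\ldots,Y_j)$. Thus (\ref{eq:transient}) is the
expectation of (\ref{eq:path}).
\end{proof}

\begin{remark}
Without starters we would have $Q_n=M$, which describes the queue with
multiple vacations. Its embedded chain is a branching process with
immigration, whose limiting PGF is the well-known infinite product in
(\ref{eq:ell_E}) below \cite{Heathcote65,Resing93}. The $j$th term
subtracted in (\ref{eq:transient}) is the effect of a starter served
$j$ rounds back. These effects add because they occur on disjoint
events.
\end{remark}

The two textbook results that we need are as follows; see
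\cite[Sections I.3, I.4, and VI.1]{Asmussen03}.

\begin{lemma}[Standard limit theorems]\label{lemma:standard}
\mbox{}
\begin{itemize}
\item[(a)]
For an irreducible aperiodic Markov chain $\{Q_n\}$ on
$\{0,1,\ldots\}$, recurrent or not, the limits
$\pi_i=\lim_{n\to\infty}\Pr(Q_n=i)$ exist and do not depend on the
initial distribution. If $\pi_0>0$, the chain is positive recurrent
and $(\pi_i)$ is its unique stationary distribution. In that case the
chain started at $0$ makes on average $\pi_i/\pi_0$ visits to $i$
before returning to $0$, time $0$ included.

\item[(b)]
Let $\{L(t)\}$ be a right-continuous regenerative process on
$\{0,1,\ldots\}$ with an almost surely finite delay. If its cycle
length $C$ is nonlattice and $\E[C]<\infty$, then $L(t)$ converges in
distribution as $t\to\infty$, and the limit has the PGF
$\E_0[\int_0^C z^{L(t)}\dd t]/\E[C]$. Here $\E_0$ refers to a cycle
beginning at time $0$.
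\end{itemize}
\end{lemma}

\begin{theorem}\label{theorem:embedded}
Suppose that $\rho<1$ and $\E[V]<\infty$. Then $\{Q_n\}$ is positive
recurrent, and it converges in distribution to its stationary
distribution, which has the PGF
\begin{equation}
\ell_{\rm E}^*(z)
=
\prod_{k=1}^{\infty}\psi_k^V(z)
-
\ell_{\rm E}^*(0)\sum_{j=1}^{\infty}
\big(1-\psi_j^H(z)\big)\prod_{k=1}^j\psi_k^V(z),
\quad |z|\leq 1,
\label{eq:ell_E}
\end{equation}
with
\begin{equation}
\ell_{\rm E}^*(0)
=
\frac{\ds\prod_{k=1}^{\infty}\psi_k^V(0)}
{\ds 1+\sum_{j=1}^{\infty}\big(1-\psi_j^H(0)\big)\prod_{k=1}^j\psi_k^V(0)}.
\label{eq:ell_E(0)}
\end{equation}
\end{theorem}

\begin{proof}
Since $|1-z^i|\leq i|1-z|$ for $|z|\leq 1$, any PGF $g(z)$ with mean
$m$ satisfies $|1-g(z)|\leq m|1-z|$. In particular,
\begin{equation}
|1-\psi_j^H(z)|\leq\rho^j|1-z|,
\qquad
|1-\psi_j^V(z)|\leq\lambda\E[V]\rho^{j-1}|1-z|.
\label{eq:bounds}
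\end{equation}
Thus the infinite product converges, $q_0^*(\psi_n^H(z))\to1$, and the
$j$th summand in (\ref{eq:transient}) has modulus at most $2\rho^j$.
By Lemma \ref{lemma:standard}(a), $q_n^*(0)$ tends to some
$\pi_0\geq0$. Dominated convergence in (\ref{eq:transient}) now gives
\begin{equation}
\lim_{n\to\infty}q_n^*(z)
=
\prod_{k=1}^{\infty}\psi_k^V(z)
-
\pi_0\sum_{j=1}^{\infty}\big(1-\psi_j^H(z)\big)\prod_{k=1}^j\psi_k^V(z).
\label{eq:limit}
\end{equation}
At $z=0$ the left-hand side is $\pi_0$, so $\pi_0$ equals the fraction
in (\ref{eq:ell_E(0)}). Its numerator is positive, because
$\psi_k^V(0)\geq v^*(\lambda)>0$ and $\sum_k(1-\psi_k^V(0))<\infty$.
Hence $\pi_0>0$. By Lemma \ref{lemma:standard}(a), the chain is
positive recurrent and (\ref{eq:limit}) is its stationary PGF.
\end{proof}

Let $L_{\rm E}$ have this stationary distribution $(\pi_i)$, and let
$S=\max(L_{\rm E},1)$, the number of services in a stationary round.
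Put $\ell_{\rm B}^*(z)=\E[a_H^*(z)^S]$. The definition of $S$ and
(\ref{eq:transition}) give
\begin{equation}
\E[z^S]=\ell_{\rm E}^*(z)-\pi_0(1-z),
\qquad
\ell_{\rm E}^*(z)=\ell_{\rm B}^*(z)a_V^*(z).
\label{eq:S}
\end{equation}
In particular, the quotient $\ell_{\rm E}^*(z)/a_V^*(z)$ is the PGF
$\ell_{\rm B}^*(z)$, and we read it as such at any zeros of $a_V^*(z)$.
We can now treat the number $L(t)$ of customers in the system at time
$t$.

\begin{theorem}\label{theorem:main}
Suppose that $\rho<1$ and $\E[V]<\infty$. Then the queue is stable:
the time between the beginnings of successive idle periods has a
finite mean, and $L(t)$ converges in distribution as $t\to\infty$. For
every initial distribution and for $|z|<1$, the limit has the PGF
\begin{equation}
\ell^*(z)
=
\frac{(1-\rho)(z-1)a_H^*(z)}{z-a_H^*(z)}
\cdot
\frac{\ds\ell_{\rm E}^*(0)
+\frac{\ell_{\rm E}^*(z)}{a_V^*(z)}\cdot\frac{1-a_V^*(z)}{1-z}}
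{\ell_{\rm E}^*(0)+\lambda\E[V]},
\label{eq:main}
\end{equation}
with $\ell_{\rm E}^*(z)$ and $\ell_{\rm E}^*(0)$ as in (\ref{eq:ell_E})
and (\ref{eq:ell_E(0)}).
\end{theorem}

\begin{proof}
By (\ref{eq:bounds}), $a_H^*(z)\neq z$ for $|z|<1$, so the right-hand
side of (\ref{eq:main}) is analytic there. It therefore suffices to
take $0<z<1$. Abbreviate $a=a_H^*(z)$ and $b=a_V^*(z)$.

Let $r_i$ be the mean of $\int z^{L(t)}\dd t$ over a round that begins
with $i$ customers, and put $k=\max(i,1)$. An idle period contributes
$1/\lambda$. A service that begins with $m$ customers present
contributes
\[
z^m\,\E\bigg[\int_0^H e^{-\lambda(1-z)t}\dd t\bigg]
=\frac{z^m(1-a)}{\lambda(1-z)},
\]
and the same holds for a vacation with $b$ in place of $a$. After $j$
services, the queue consists of $k-j$ customers still to be served in
this round and the arrivals during those $j$ services, so its length
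has the PGF $z^{k-j}a^j$. Hence
\[
\lambda(1-z)r_i
=
(1-z)\one_{\{i=0\}}+(1-b)a^k+(1-a)\sum_{j=0}^{k-1}z^{k-j}a^j,
\]
where the last sum equals $z(a^k-z^k)/(a-z)$. Average over $i$ with
weights $\pi_i$. By (\ref{eq:S}), the first two terms give
\[
\Delta:=\pi_0(1-z)+(1-b)\ell_{\rm B}^*(z)=\E[a^S-z^S].
\]
The third term thus gives $\Delta z(1-a)/(a-z)$, and the total is
$(1-z)a\Delta/(a-z)$.

The process $\{L(t)\}$ regenerates whenever an idle period begins. By
Theorem \ref{theorem:embedded}, the delay and the cycle length $C$ are
finite almost surely. Also $C$ is nonlattice, being the sum of an
exponential idle period and an independent remainder. By Lemma
\ref{lemma:standard}(a), a cycle contains on average $\pi_i/\pi_0$
rounds that begin with $i$ customers. Whether a round belongs to the
cycle is known when the round begins, so conditioning at those times
yields
\begin{equation}
\lambda\pi_0\,\E_0\bigg[\int_0^C z^{L(t)}\dd t\bigg]
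=
\lambda\sum_{i=0}^{\infty}\pi_ir_i
=
\frac{a\Delta}{a-z}.
\label{eq:cycle}
\end{equation}
As $z\to1-$, we have $\Delta/(1-z)\to\pi_0+\lambda\E[V]$ and
$(a-z)/(1-z)\to1-\rho$. By monotone convergence,
\begin{equation}
\lambda\pi_0\,\E[C]=\frac{\pi_0+\lambda\E[V]}{1-\rho}<\infty.
\label{eq:mean}
\end{equation}
Lemma \ref{lemma:standard}(b) now applies, and the ratio of
(\ref{eq:cycle}) to (\ref{eq:mean}) is (\ref{eq:main}).
\end{proof}

\section{Remarks on other derivations}\label{section:remarks}

In \cite{Takine26}, positive recurrence is established first, by a
drift criterion. Formula (\ref{eq:transient}) is then verified by
induction, and its limit is found by introducing a second transform
variable, applying the final value theorem, and bounding a series by
the mean number of customers in an M/GI/1 busy period. Here
(\ref{eq:path}) replaces the induction, and the limit (\ref{eq:limit})
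replaces all the other steps.

The shortest alternative that we know is the customary method for
gated queues (cf.\ \cite{Takagi91}), namely to iterate the stationary
equation
\[
\ell_{\rm E}^*(z)
=
a_V^*(z)\Big[\ell_{\rm E}^*\big(a_H^*(z)\big)
-\ell_{\rm E}^*(0)\big(1-a_H^*(z)\big)\Big].
\]
This also avoids the final value theorem. A complete proof along these
lines has three parts: showing that a stationary distribution exists,
carrying out the iteration, and justifying the limit by bounds such as
(\ref{eq:bounds}). Our proof keeps the third part and replaces the
first two by the one identity (\ref{eq:path}). No functional equation
is solved, each term of (\ref{eq:ell_E}) acquires a probabilistic
meaning, and positive recurrence is the case $z=0$ of the formula being
proved.

Finally, (\ref{eq:main}) is obtained in \cite{Takine26} from the
decomposition theorem of \cite{Fuhrmann85} and the Pollaczek-Khinchine
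formula. Neither is used in Section \ref{section:proof}: the
Pollaczek-Khinchine factor in (\ref{eq:main}) comes from the geometric
sum over the services of one round.

\end{document}
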